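\documentclass[onecolumn,journal,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mk}{\leftrightarrow}
\newcommand{\Cp}{C^{\mathrm{pub}}}
\newcommand{\Ci}{C^{\mathrm{iid}}}
\newcommand{\vA}{\mathbf{A}}
\newcommand{\vB}{\mathbf{B}}
\newcommand{\vE}{\mathbf{E}}

\title{Secret Keys over a Pair of Broadcast Channels: Chained Hybrid Coding and the Gaussian Capacity at High SNR}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ahmadi and Safavi-Naini studied key establishment over two broadcast channels in opposite directions, with no public channel. They gave a two-round rate, which is the capacity for stochastically degraded channels with independent components if one party must send i.i.d.\ symbols. We study the problem without the i.i.d.\ restriction. We propose a protocol, Chained Hybrid Coding (CHC), in which one signal both reconciles the previous round and probes the channel for the next; its rate includes theirs as a special case. For channels with independent components we also prove a new upper bound. For Gaussian channels with independent noises, the two bounds determine how the capacity approaches the public-discussion capacity as the signal-to-noise ratio (SNR) $P$ grows, with the ratios of all four SNRs fixed. If the eavesdropper's relative noise level is the same in both directions, the gap is $\Theta(1/P)$, the two-round formula leaves a gap $\Omega(\log\log P/\log P)$, and no fixed number of rounds is optimal for large $P$. Otherwise the gap has order $\log\log P/\log P$, and we find its leading constant. We also find the capacity to first order for identical binary symmetric channels of capacity above half a bit with an almost noiseless eavesdropper.
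\end{abstract}

\section{Introduction}
In Secret Key Establishment (SKE), Alice and Bob use noisy resources to agree on a key about which an eavesdropper, Eve, learns almost nothing. With a single Discrete Memoryless Broadcast Channel (DMBC) from Alice to Bob and Eve, this requires Bob to have some advantage over Eve \cite{Wy75,Cs78}. A free public channel removes that requirement. When the two outputs are independent given the input, the capacity becomes $\max I(X;Y|Z)$ \cite{Ma93,Ah93}: Alice probes the channel with random symbols, and Bob publishes enough for her to reconstruct what he received.

Ahmadi and Safavi-Naini \cite{AS10a,AS10b} introduced the \emph{2DMBC setup}. Here the parties have one DMBC in each direction and nothing else, and every channel use is counted. Their protocol spends one round on probing and one on a coded reply. They proved it optimal for stochastically degraded channels with independent components (the \emph{sd-2DMBC}) when one party is limited to i.i.d.\ inputs. For unrestricted protocols over these channels, their upper bound is the public-discussion capacity, and they asked for a characterization or a tighter bound. The two classes they single out are the Gaussian and the binary symmetric channels.

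The same authors later gave a multi-round protocol for parties without local randomness, with matching bounds when nothing leaks to Eve \cite{AS11}. A single transmission aided by correlated sources or states is studied in \cite{Kh12,Pr12,Ba16,Bu20}; in the 2DMBC setup those schemes give two-round protocols. Gohari and Kramer \cite{GK} bound key rates in general noisy networks. For two terminals their bound remains valid with free public discussion, so it cannot go below the public-discussion capacity. For Gaussian \emph{sources}, one-way discussion of finite rate is known to fall short of $I(X;Y|Z)$ \cite{WO10}.

\subsection{Our work}
We extend the results of \cite{AS10b} as follows.

1) We give a lower bound for every 2DMBC that contains the bound of \cite{AS10a,AS10b} (Theorem \ref{thm-chc}). It is achieved by \emph{Chained Hybrid Coding (CHC)}. Roughly speaking, a party quantizes the block just received and transmits the quantization error. The other party recovers the quantization index from a noisy copy of this error and its own previous input. Since the error is statistically a fresh random signal, it is also the probe for the next round. No channel uses are set aside for reconciliation.

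2) For channels with independent components, we prove an upper bound that holds for any number of rounds (Theorem \ref{thm-up}). It is strictly below the earlier bound for every Gaussian pair, and for every nondegenerate binary symmetric pair whose two public-discussion capacities differ.

3) For Gaussian channels at high SNR, with fixed SNR ratios, the two bounds give the order of the gap to the public-discussion capacity (Theorem \ref{thm-gauss}). When Eve's relative noise levels differ between the directions, they also give its leading constant. In both cases the formula of \cite{AS10b} is strictly below the capacity at all large SNRs. That formula also fails for binary symmetric channels, in a regime where we find the capacity to first order (Proposition \ref{prop-bsc}).

Several tools are borrowed. One round of CHC is a hybrid code \cite{Mi15} with the two layers used in \cite{Bu20}. Our Gaussian test channel is that of hybrid Wyner--Ziv coding \cite{Wi10}, whose lattice form \cite{Ko09} is used interactively, without secrecy, in \cite{BS15}. The analysis uses the likelihood encoder as in \cite{So15,Li16}. The converse compares the protocol with one in which the parties are independent given Eve's view, as in \cite{Ha14}, and its Gaussian coupling comes from work on the relay channel \cite{Bai20}. Our contributions are the chaining of rounds, the use of couplings in a converse for two noisy directions, and the resulting capacity estimates.

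\subsection{Notation}
Logarithms are natural. $H$ denotes entropy or differential entropy, $h_2$ binary entropy, and $\imath$ information density. We write $X_i^j=(X_i,\dots,X_j)$, $X^j=X_1^j$, $[x]_+=\max\{0,x\}$ and $a*b=a(1-b)+b(1-a)$. Markov chains are written with $\mk$. A direction is $d\in\{f,b\}$, and $\bar d$ is the opposite one.

\subsection{Paper organization}
Section \ref{sec-model} gives the model and the known bounds. Section \ref{sec-main} states the results, Section \ref{sec-proofs} proves them, and Section \ref{sec-concl} concludes.

\section{Model, Definitions, and Existing Results}\label{sec-model}
The forward channel $X_f\to(Y_f,Z_f)$ goes from Alice to Bob and Eve. The independent backward channel $X_b\to(Y_b,Z_b)$ goes from Bob to Alice and Eve. A channel has \emph{independent components} if $P_{YZ|X}=P_{Y|X}P_{Z|X}$. The alphabets are finite, except in the \emph{Gaussian setup}
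\[
Y_d=X_d+N,\qquad Z_d=X_d+N',
\]
where $N\sim\mathcal N(0,1)$ and $N'\sim\mathcal N(0,s_d)$ are independent and $0<s_d<\infty$. There the expected input power, averaged over the uses in direction $d$, is at most $P_d$, where $0<P_d<\infty$. The Gaussian setup is stochastically degraded with independent components.

A protocol makes $n=n_f+n_b$ channel uses in an order fixed in advance. A \emph{round} is a maximal run of uses in one direction. Alice's view $\vA$ consists of her private randomness $\Omega_A$ and her received symbols. Bob's view $\vB$ is defined in the same way, with independent randomness $\Omega_B$. Each input is a function of its sender's current view. Eve's view $\vE$ consists of all $Z$ symbols. Finally one party computes $S\in\mathcal S$ and the other computes $\hat S\in\mathcal S$.

\begin{definition}
A rate $R$ is \emph{achievable} if there are protocols with $n\to\infty$, $\log|\mathcal S|=O(n)$ and
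\[
H(S)\ge nR-o(n),\qquad \Pr(\hat S\ne S)\to0,\qquad I(S;\vE)=o(n).
\]
The \emph{secret-key capacity} $C$ is the supremum of the achievable rates. The supremum over protocols with at most $T$ rounds is $C^{(T)}$.
\end{definition}

For finite alphabets, the upper bound of \cite{AS10a} is
\begin{equation}\label{old-up}
C\le\Cp:=\max\{\Cp_f,\Cp_b\},\qquad \Cp_d:=\max_{P_{X_d}}I(X_d;Y_d|Z_d).
\end{equation}
The lower bound of \cite{AS10a,AS10b} is $\max\{L_A,L_B\}$, where
\begin{equation}\label{old-low}
L_A=\sup\frac{n_f[I(V;X_f)-I(V;Z_f)]+n_b[I(V';Y_b|U')-I(V';Z_b|U')]_+}{n_f+n_b}
\end{equation}
subject to $V\mk Y_f\mk(X_f,Z_f)$, $U'\mk V'\mk X_b\mk(Y_b,Z_b)$ and $n_fI(V;Y_f|X_f)<n_bI(V';Y_b)$. Exchanging the directions gives $L_B$. For an sd-2DMBC the bound becomes $\Ci:=\max\{L'_A,L'_B\}$, where
\begin{equation}\label{old-iid}
L'_A=\sup\frac{n_fI(V;X_f|Z_f)+n_b[I(X_b;Y_b)-I(X_b;Z_b)]_+}{n_f+n_b}
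\end{equation}
subject to $n_fI(V;Y_f|X_f)<n_bI(X_b;Y_b)$. This is the capacity formula of \cite[Theorem 2]{AS10b} under the i.i.d.\ restriction. In the Gaussian setup, all these expressions are optimized over arbitrary laws that meet the power constraints.

\section{Statement of Main Results}\label{sec-main}
\subsection{The chained hybrid coding protocol}
We first describe the Gaussian case. In round $1$, Alice sends a Gaussian block $X_1$. The sender of round $t\ge2$ has just received $Y_{t-1}$. This party finds a codeword $V_t$ for which $V_t-Y_{t-1}$ looks like Gaussian noise independent of $Y_{t-1}$, and sends
\[
X_t=(V_t-Y_{t-1})/\alpha_t .
\]
The receiver decodes $V_t$ from $(X_{t-1},Y_t)$ and then treats $Y_t$ in the same way. The key is a hash of all codeword indices. The general protocol is specified by the following object.

\begin{definition}\label{def-chain}
A \emph{chain} is a sequence of random variables $(U_t,V_t,X_t,Y_t,Z_t)$, $t=1,\dots,T$. Put $W_t=(U_t,V_t)$ and let $X_0,Y_0$ be constants. We require:
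\begin{enumerate}
\item[(i)] The rounds alternate in direction. $X_t$ consists of $\ell_t$ channel inputs, with outputs $(Y_t,Z_t)$.
\item[(ii)] $(W_t,X_t)$ is generated from $Y_{t-1}$ alone, and $(U_t,X_t)$ is independent of $Y_{t-1}$.
\item[(iii)] Either $W_t$ is constant, or $I(W_t;Y_{t-1})<I(W_t;X_{t-1},Y_t)$.
\end{enumerate}
For finite channels, $W_t$ has a finite alphabet. In the Gaussian setup, all variables are jointly Gaussian, the informations in (iii) and (\ref{Rt}) are finite, and $\E\|X_t\|^2<\ell_tP_d$ for a round in direction $d$. A chain is \emph{periodic} if $W_1$ is constant, $X_1$ has the law of $X_3$, and rounds $t$ and $t+2$ use the same kernel in (ii) for all $t\ge2$.
\end{definition}

\begin{theorem}\label{thm-chc}
For every chain, $C^{(T)}\ge\sum_tR_t/\sum_t\ell_t$, where
\begin{equation}\label{Rt}
R_t=I(V_t;X_{t-1},Y_t|U_t)-I(V_t;W^{t-1},Z^t|U_t).
\end{equation}
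For every periodic chain, $C\ge(R'_3+R'_4)/(\ell_3+\ell_4)$, where
\[
R'_t=I(V_t;X_{t-1},Y_t|U_t)-I(V_t;X_{t-2},W_{t-1},Z_{t-2}^t|U_t).
\]
\end{theorem}

To recover (\ref{old-low}), take $T=2$, $\ell_1=n_f$, $\ell_2=n_b$ and $W_1$ constant. Let $U_2$ consist of $n_b$ copies of $U'$, and let $V_2$ consist of $n_f$ copies of $V$ and $n_b$ copies of $V'$. The choice $U'=V'$ accounts for the positive part.

Another special case superposes a public codeword on the probe in both directions. It is related to key generation from jamming signals in \cite{PB10}.

\begin{corollary}\label{cor-layer}
Let both channels have independent components, and let $U_d\mk X_d\mk(Y_d,Z_d)$ and $V_d\mk Y_d\mk(U_d,X_d,Z_d)$, with the conventions of Definition \ref{def-chain}. If positive integers $\ell_f,\ell_b$ satisfy $\ell_dI(V_d;Y_d|X_d)<\ell_{\bar d}I(U_{\bar d};Y_{\bar d})$ for both $d$, then
\[
C\ge\frac{\ell_fI(V_f;X_f|U_f,Z_f)+\ell_bI(V_b;X_b|U_b,Z_b)}{\ell_f+\ell_b}.
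\]
\end{corollary}

\subsection{An upper bound for channels with independent components}
For each direction, fix a strictly positive kernel $q_d(y|z)$. In the Gaussian setup we always take
\begin{equation}\label{gauss-q}
q_d(\cdot|z)=\mathcal N\Big(\frac{P_d\,z}{P_d+s_d},\,1+\sigma_d^2\Big),\qquad \sigma_d^2=\frac{P_ds_d}{P_d+s_d}.
\end{equation}
With maxima over the admissible input laws, define
\[
D_d=\max\E\,D\big(P_{Y_d|X_d}(\cdot|X_d)\,\|\,q_d(\cdot|Z_d)\big),\qquad J_d=\max I(X_d;Y_d,Z_d).
\]
Every law on a finite set is called \emph{regular}. A law on $\mathbb R^k$ is regular if it has finite second moments and a density of finite entropy.

\begin{definition}
Write $\omega_x=P_{Z_d|X_d=x}$. A convex nonincreasing function $\Lambda_d:\mathbb R\to[0,\infty)$ is a \emph{penalty} for direction $d$ if the following holds. For every input $x$ and regular law $\mu$ on $\mathcal Y_d$, there is a coupling $\pi_{x,\mu}$ of $\mu$ and $\omega_x$, measurable in $\mu$, such that
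\begin{equation}\label{penalty}
\E_{\pi_{x,\mu}}\log q_d-\E_{\mu\times\omega_x}\log q_d-D(\pi_{x,\mu}\|\mu\times\omega_x)\ \ge\ \Lambda_d\big(H(Y_d|X_d=x)-H(\mu)\big).
\end{equation}
\end{definition}

\begin{theorem}\label{thm-up}
If both channels have independent components and $\Lambda_f,\Lambda_b$ are penalties, then
\begin{equation}\label{new-up}
C\le\max_{\substack{\theta_f,\theta_b\ge0\\ \theta_f+\theta_b=1}}\Big\{\theta_fD_f+\theta_bD_b-\max_d\ \theta_d\,\Lambda_d\Big(\frac{\theta_{\bar d}J_{\bar d}}{\theta_d}\Big)\Big\},
\end{equation}
where a term with $\theta_d=0$ is zero.
\end{theorem}

The product coupling shows that $\Lambda_d=0$ is always a penalty. For finite alphabets, $\inf_{q_d}D_d=\Cp_d$ by the minimax theorem. Thus (\ref{new-up}) contains (\ref{old-up}).

\subsection{The secret-key capacity in the Gaussian setup}
Here $\Cp_d=\frac12\log(1+\sigma_d^2)$ and $J_d=\frac12\log(1+P_d+P_d/s_d)$. Put
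\begin{equation}\label{gauss-L}
\Lambda_d(r)=\tfrac12\log\big(1+\tau_d^2e^{-2r}\big),\qquad \tau_d=\frac{P_d\sqrt{s_d}}{P_d+s_d+P_ds_d}.
\end{equation}

\begin{theorem}\label{thm-gauss}
(a) In every Gaussian setup,
\[
\frac12\sum_d\Big[\Cp_d-\frac12\log\Big(1+\frac1{P_d}\Big)\Big]\le C\le\Cp-\frac12\min_d\Lambda_d(J_{\bar d}).
\]
In particular, if $P_f=P_b=P$ and $s_f=s_b=s$, then
\begin{equation}\label{sandwich}
\frac14\log\Big(1+\frac{P^2s^2}{(P+s+Ps)^3}\Big)\le\Cp-C\le\frac12\log\Big(1+\frac1P\Big).
\end{equation}
For the remaining parts, fix $s_f\ge s_b$ and the ratio $P_b/P_f$, and let $P=P_f\to\infty$.

(b) With $\Delta=\frac12\log\frac{1+s_f}{1+s_b}$,
\[
\Cp-C=\begin{cases}\Theta(1/P),&s_f=s_b,\\[1mm] \Delta\,\dfrac{\log\log P+O(1)}{\log P},&s_f>s_b.\end{cases}
\]

(c) With $\Delta'=\frac12\log\frac{1+s_f}{\max\{1,s_b\}}>\Delta$,
\[
\Cp-\Ci\ge\Delta'\,\frac{\log\log P-O(1)}{\log P}.
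\]
Hence $\Ci<C$ for all large $P$.

(d) For each fixed $T$, $\Cp-C^{(T)}=\Omega\big((\log P)^{1-T}\big)$. Hence, if $s_f=s_b$, then $C^{(T)}<C$ for all large $P$.
\end{theorem}

For example, let all four links have an SNR of $20$ dB, so that $P=100$ and $s=1$. Both one-way secrecy capacities are zero, and (\ref{old-iid}) with Gaussian variables gives about $0.31$ bit. By (\ref{sandwich}), the capacity lies between $0.489$ and $0.496$ bit. Part (d) contrasts with the i.i.d.\ restriction, under which two rounds suffice \cite[Lemma 1]{AS10b}.

The two cases in (b) arise because the parties may favor the better direction. The lower bound in (a) is attained with $n_f=n_b$, and Theorem \ref{thm-up} is proved for each $(\theta_f,\theta_b)$ separately. So if $n_f=n_b$ is imposed, the capacity is $\frac12(\Cp_f+\Cp_b)-\Theta(1/P)$ for all fixed $s_f,s_b$.

\subsection{Binary symmetric channels}
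Let the channel in direction $d$ consist of independent binary symmetric channels, with crossover probability $p_d\in(0,\frac12)$ to the legitimate receiver and $\eta_d\in(0,\frac12)$ to Eve.

\begin{proposition}\label{prop-bsc}
(a) If $\Cp_f\ne\Cp_b$, then $C<\Cp$.

(b) Fix $p_f=p_b=p$ with $h_2(p)<\frac12\log2$, and let $\eta_f=\eta_b=\eta\to0$. With $\gamma=(1-2p)\log\frac{1-p}{p}$,
\[
C=(1+o(1))\,\gamma\eta,\qquad\text{whereas}\qquad\limsup_{\eta\to0}\Ci/C<1 .
\]
\end{proposition}

\section{Proofs}\label{sec-proofs}
\subsection{Proof of Theorem \ref{thm-chc}, the CHC protocol}
In this subsection $n$ is the number of parallel copies of the chain, and bold lowercase letters denote $n$-blocks. Definition \ref{def-chain} gives
\begin{equation}\label{chains}
W^{t-1}\mk Y_{t-1}\mk W_t,\qquad W^{t-1}\mk X_{t-1}\mk(W_t,Y_t).
\end{equation}
It also implies that $(U_t,X_t,Z_t)$ is independent of all variables of earlier rounds. Put
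\[
a_t=I(W_t;Y_{t-1}|W^{t-1}),\quad b_t=I(W_t;X_{t-1},Y_t|W^{t-1}),\quad c_t=I(V_t;X_{t-1},Y_t|U_t,W^{t-1}).
\]
Then $c_t\le b_t$. For nonconstant $W_t$, (\ref{chains}) and (iii) give $b_t-a_t=I(W_t;X_{t-1},Y_t)-I(W_t;Y_{t-1})>0$. Fix $\epsilon>0$ with $3\epsilon<b_t-a_t$ for all such $t$, and set
\[
\rho_t=b_t-2\epsilon,\qquad\rho'_t=[c_t-2\epsilon]_+\le\rho_t .
\]
For constant $W_t$, set $\rho_t=\rho'_t=0$; such a round needs no selection or decoding.

The index of round $t$ is $m_t=(i_t,j_t)$, where $i_t$ takes $\lceil e^{n(\rho_t-\rho'_t)}\rceil$ values and $j_t$ takes $\lceil e^{n\rho'_t}\rceil$ values. Draw words $\mathbf u_t(i_t)$ independently from $P_{U_t}^n$. For each $m^t$, draw $\mathbf v_t(m^t)$ independently from $P^n_{V_t|U_tW^{t-1}}$, given $\mathbf u_t(i_t)$ and the words $\mathbf w^{t-1}$ indexed by $m^{t-1}$. Let $\mathbf w_t=(\mathbf u_t,\mathbf v_t)$.

\medskip\noindent\textbf{Encoding.} The sender of round $t$ knows $m^{t-1}$ and $\mathbf y_{t-1}$. It selects $m_t$ with probability proportional to
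\[
g(m_t)=\exp\imath(\mathbf w_t;\mathbf y_{t-1}|\mathbf w^{t-1}),
\]
and arbitrarily if all weights vanish. It then draws $\mathbf x_t$ from $P^n_{X_t|W_tY_{t-1}}$ and sends it. In the Gaussian setup, a block of energy above $n\ell_tP_d$ is replaced by zeros.

\medskip\noindent\textbf{Decoding.} The receiver looks for a unique $m_t$ satisfying
\[
\imath(\mathbf w_t;\mathbf x_{t-1},\mathbf y_t|\mathbf w^{t-1})>n(b_t-\epsilon),\qquad
\imath(\mathbf v_t;\mathbf x_{t-1},\mathbf y_t|\mathbf u_t,\mathbf w^{t-1})>n(c_t-\epsilon),
\]
and takes a default index if this fails.

\medskip\noindent\textbf{Key Derivation.} Both parties apply the same random function to their copies of $j^T$.

\medskip\noindent\textbf{Uniformity Analysis.}
We first study the \emph{aided} protocol, in which the receiver is told the true index and no block is replaced by zeros. Let $O_t$ be all channel inputs and outputs of the first $t$ rounds. In the \emph{ideal law} $\mathsf I_t$, the indices $m^t$ are uniform and independent of the codebooks, and $O_t$ is drawn from $P^n_{X^tY^tZ^t|W^t}$ given the indexed words. We show by induction that the aided law of the codebooks, $m^t$ and $O_t$ is within $o(1)$ of $\mathsf I_t$ in total variation.

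Start from $\mathsf I_{t-1}$ and run round $t$. Let $\bar g$ be the average of $g(m_t)$ over $m_t$. By (ii) and Bayes' rule, $\mathsf I_t$ has the following form. Its marginal on the codebooks, $m^{t-1}$ and $O_{t-1}$ has density $\bar g$ with respect to $\mathsf I_{t-1}$. Given these variables, $m_t$ and the symbols of round $t$ are generated exactly as in the protocol. So round $t$ adds at most $\E|\bar g-1|$ to the distance, with the expectation taken under $\mathsf I_{t-1}$. This is zero if $W_t$ is constant.

Otherwise, condition on $\mathbf w^{t-1}$, $\mathbf y_{t-1}$ and all words $\mathbf u_t$. The weights are then independent. Each has mean one, because $U_t$ is independent of $(W^{t-1},Y_{t-1})$. Replace the weights above $e^{n(a_t+\epsilon)}$ by zero. The new average has conditional variance at most $e^{n(a_t+\epsilon-\rho_t)}$. The expected removed mass is the probability, under the $n$-fold chain law, that $\imath(\mathbf w_t;\mathbf y_{t-1}|\mathbf w^{t-1})>n(a_t+\epsilon)$. Therefore
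\[
\E|\bar g-1|\le2\Pr\{\imath>n(a_t+\epsilon)\}+e^{n(a_t+\epsilon-\rho_t)/2}\to0,
\]
which completes the induction.

\medskip\noindent\textbf{Reliability Analysis.}
Under $\mathsf I_T$, the indexed words and the channel symbols are $n$ independent copies of the chain. With probability $1-o(1)$, the true indices therefore pass both tests and the energy limits hold.

A candidate with a wrong $i_t$ is independent of the symbols given $\mathbf w^{t-1}$. It passes the first test with probability at most $e^{-n(b_t-\epsilon)}$. A candidate with the right $i_t$ and a wrong $j_t$ exists only if $\rho'_t=c_t-2\epsilon>0$. It is independent of the symbols given $(\mathbf u_t,\mathbf w^{t-1})$, and passes the second test with probability at most $e^{-n(c_t-\epsilon)}$. The union bound gives an error probability $o(1)$ under $\mathsf I_T$, and hence under the aided law. The real and aided protocols agree until the first decoding error or energy violation. Thus the real protocol is reliable, and its law is within $o(1)$ of $\mathsf I_T$.

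\medskip\noindent\textbf{Secrecy Analysis.}
Work under $\mathsf I_T$, and give Eve the codebooks and $i^T$. For each of the $M$ values of $j^T$, let $\psi(j^T)=\exp\imath(\mathbf v^T;\mathbf z^T|\mathbf u^T)$, and let $\bar\psi$ be the average. Eve's posterior probability of $j^T$ is $\psi(j^T)/(M\bar\psi)$. Since $\bar\psi$ is the conditional density of her observation with respect to $P^n_{Z^T|U^T}$, we have $\Pr(\bar\psi<e^{-n\epsilon})\le e^{-n\epsilon}$. By the law of large numbers, with probability $1-o(1)$ the true $j^T$ then has posterior at most $e^{-n\kappa}$, where
\[
\kappa=\sum_t\rho'_t-I(V^T;Z^T|U^T)-2\epsilon .
\]
We use the leftover hash lemma \cite{RW05} in this form: if the posterior of the true value exceeds $e^{-k}$ with probability at most $\delta$, then its image under a random function into $N$ values is within $2\delta+\sqrt{Ne^{-k}}$, in total variation, of a uniform variable independent of the observation and the function.

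We may assume $\kappa>\epsilon$, and take $N=\lfloor e^{n(\kappa-\epsilon)}\rfloor$. The distance is $o(1)$ under $\mathsf I_T$, hence also in the real protocol. Some fixed choice of the codebooks and the function makes both this distance and the error probability $o(1)$. Continuity of entropy then gives $H(S|\vE)=\log N-o(n)$.

It remains to evaluate $\kappa$. The pairs $(U_{t'},Z_{t'})$, $t'>t$, are jointly independent of the first $t$ rounds, so
\[
I(V^T;Z^T|U^T)=\sum_tI(V_t;Z^t|U_t,W^{t-1}).
\]
Adding and subtracting $I(V_t;W^{t-1}|U_t)$ and using (\ref{chains}) gives $c_t-I(V_t;Z^t|U_t,W^{t-1})=R_t$. Hence $\kappa-\epsilon\ge\sum_tR_t-(2T+3)\epsilon$. The protocol makes $n\sum_t\ell_t$ channel uses, and $\epsilon\to0$ proves the first claim.

For a periodic chain and $t\ge3$, add $X_{t-2}$ to Eve's variables in (\ref{Rt}). The Markov chain $(W^{t-2},Z^{t-3})\mk X_{t-2}\mk(Z_{t-2}^t,W_{t-1},W_t)$ gives $R_t\ge R'_t$. Since $R'_t$ depends only on the parity of $t$, letting $T\to\infty$ proves the second claim. \hfill$\blacksquare$

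\subsection{Proof of Corollary \ref{cor-layer}}
Use a periodic chain. In a round $t\ge2$ of direction $d$, let $(U_t,X_t)$ be $\ell_d$ fresh copies of $(U_d,X_d)$. Obtain $V_t$ by applying $P_{V_{\bar d}|Y_{\bar d}}$ to each symbol of $Y_{t-1}$. Condition (iii) reads
\[
\ell_{\bar d}I(V_{\bar d};Y_{\bar d})<\ell_{\bar d}I(V_{\bar d};X_{\bar d})+\ell_dI(U_d;Y_d),
\]
which is the hypothesis. For $t\ge3$ we get $R'_t=\ell_{\bar d}[I(V_{\bar d};X_{\bar d})-I(V_{\bar d};U_{\bar d},Z_{\bar d})]$. Independence of the components gives $(U_{\bar d},Z_{\bar d})\mk X_{\bar d}\mk V_{\bar d}$, so the bracket equals $I(V_{\bar d};X_{\bar d}|U_{\bar d},Z_{\bar d})$. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm-up}}
The first lemma concerns one direction, whose subscript we omit.

\begin{lemma}\label{lem-tilt}
Fix inputs $x^k$, a regular law $\mu$ on $\mathcal Y^k$, and a $\sigma$-finite measure $\beta$ on $\mathcal Y^k$. Let $Z\sim\omega:=\prod_i\omega_{x_i}$ and $q^k(y|z)=\prod_iq(y_i|z_i)$. Suppose that $\nu_z(dy)\propto q^k(y|z)\beta(dy)$ defines a probability law for almost every $z$. Then
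\[
\E\,D(\mu\|\nu_Z)\ge k\,\Lambda\Big(\frac1k\Big[\sum_iH(Y|X=x_i)-H(\mu)\Big]\Big).
\]
\end{lemma}
\begin{IEEEproof}
Assume that the left side is finite. Let $\mu_i$ be the law of $y_i$ given $y^{i-1}$ under $\mu$. Draw the pairs $(y_i,z_i)$ successively from $\pi_{x_i,\mu_i}$. The resulting law $\pi$ is a coupling of $\mu$ and $\omega$. Average (\ref{penalty}) over $y^{i-1}$ and sum over $i$. The chain rules and Jensen's inequality show that
\[
\Gamma:=\E_\pi\log q^k-\E_{\mu\times\omega}\log q^k-D(\pi\|\mu\times\omega)
\]
is at least the right side of the lemma.

Now $F(y,z):=\log\frac{d\mu}{d\nu_z}(y)$ has the form $F_1(y)+F_2(z)-\log q^k(y|z)$. Both $F$ and $\log q^k$ are integrable under $\mu\times\omega$, so $F_1$ and $F_2$ are integrable by Fubini's theorem. Their expectations are the same under $\pi$ and $\mu\times\omega$. Therefore
\[
0\le D\big(\pi\,\|\,\omega(dz)\nu_z(dy)\big)=D(\pi\|\mu\times\omega)+\E_\pi F=\E_{\mu\times\omega}F-\Gamma .
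\]
Finally, $\E_{\mu\times\omega}F=\E D(\mu\|\nu_Z)$.
\end{IEEEproof}

In the next lemma, $(X_i,Y_i,Z_i)$ are the symbols of the $i$th channel use.

\begin{lemma}\label{lem-main}
For protocols achieving $R$, there is a nonnegative $\epsilon_n=o(n)$ with the following property. For any time $j\ge0$, let $\mathcal I_d$ be the set of uses in direction $d$ after time $j$. Then for either $d$, with $k=|\mathcal I_d|$,
\[
k\,\Lambda_d\Big(\frac1k\Big[\sum_{i\in\mathcal I_{\bar d}}I(X_i;Y_i,Z_i)+\epsilon_n\Big]\Big)\le n_fD_f+n_bD_b-nR+\epsilon_n ,
\]
where the left side is zero if $k=0$.
\end{lemma}
\begin{IEEEproof}
By symmetry take $d=f$. Let $K$ be whichever of $S,\hat S$ Bob computes. Fano's inequality gives $H(K|\vA)=o(n)$ and $H(S|K)=o(n)$. So, for a suitable $\epsilon_n=o(n)$,
\begin{equation}\label{fano}
H(K|\vA)\le\epsilon_n,\qquad I(K;\vA|\vE)\ge H(S|\vE)-H(S|K)-H(K|\vA)\ge nR-\epsilon_n .
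\end{equation}

Let $\mathsf P$ be the law of the protocol. Let $\mathsf Q$ be its law when each channel is replaced by $P_{Z_d|X_d}(z|x)q_d(y|z)$. All entropies and expectations below refer to $\mathsf P$. The chain rule in time order gives
\begin{equation}\label{total}
D(\mathsf P\|\mathsf Q)\le n_fD_f+n_bD_b .
\end{equation}
Given $(\Omega_A,\Omega_B)$, the density of the outputs under $\mathsf Q$ is
\begin{equation}\label{factor}
\Big[\prod_{i\text{ forward}}P(z_i|x_i)\prod_{i\text{ backward}}q_b(y_i|z_i)\Big]
\Big[\prod_{i\text{ backward}}P(z_i|x_i)\prod_{i\text{ forward}}q_f(y_i|z_i)\Big].
\end{equation}
The first bracket is a function of $(\vA,\vE)$ and the second is a function of $(\vB,\vE)$. Thus $\vA\mk\vE\mk\vB$ under $\mathsf Q$.

Let $(X',Y',Z')$ be the symbols of the uses in $\mathcal I_f$, and $(Y'',Z'')$ the outputs of the uses in $\mathcal I_b$. Put
\[
G_0=(\Omega_A,Y^j,Z^j),\qquad G=(G_0,Y'',Z'',K).
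\]
Expand $D(\mathsf P\|\mathsf Q)$ in this order: $(\vA,\vE)$, then $K$, then Bob's outputs up to time $j$, then $Y'$, then the rest. The first three groups together form $(G,Z')$. Keeping only the second and fourth terms,
\begin{equation}\label{split}
D(\mathsf P\|\mathsf Q)\ge\E D(\mathsf P_{K|\vA\vE}\|\mathsf Q_{K|\vE})+\E D(\mathsf P_{Y'|GZ'}\|\mathsf Q_{Y'|GZ'}).
\end{equation}
The first term on the right is at least $I(K;\vA|\vE)$.

For the second term, note that $X'$ is a function of $G$. The components are independent and no encoder sees Eve's symbols. Hence, under $\mathsf P$, the law of $Z'$ given $(G,Y')$ is $\prod_{i\in\mathcal I_f}\omega_{X_i}$, and $\mathsf P_{Y'|GZ'}=\mathsf P_{Y'|G}$. Under $\mathsf Q$, integrate the second bracket of (\ref{factor}) over those $\Omega_B$ that produce the given $K$. This shows that $\mathsf Q_{Y'|GZ'}(dy)\propto q_f^k(y|Z')\beta_G(dy)$, where $\beta_G$ does not depend on $Z'$. Lemma \ref{lem-tilt}, applied for each value of $G$, and Jensen's inequality bound the second term below by
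\begin{equation}\label{second}
k\,\Lambda_f\Big(\frac1k\Big[\sum_{i\in\mathcal I_f}H(Y_i|X_i)-H(Y'|G)\Big]\Big).
\end{equation}

Since $(G_0,Y'')$ determines $\vA$,
\begin{align*}
H(Y'|G)&\ge H(Y',Y'',Z''|G_0)-H(Y'',Z''|G_0)-H(K|\vA)\\
&\stackrel{(a)}{\ge}\sum_{i\in\mathcal I_f}H(Y_i|X_i)+\sum_{i\in\mathcal I_b}\big[H(Y_i,Z_i|X_i)-H(Y_i,Z_i)\big]-\epsilon_n .
\end{align*}
In (a), the first entropy is expanded in time order and its $i$th term is further conditioned on $X_i$. In the Gaussian setup, this bound and the power constraint also show that $\mathsf P_{Y'|G}$ is almost surely regular, as Lemma \ref{lem-tilt} requires. Insert the bound into (\ref{second}), use that $\Lambda_f$ is nonincreasing, and combine with (\ref{fano}), (\ref{total}) and (\ref{split}).
\end{IEEEproof}

To prove the theorem, take $j=0$. By concavity, the sum in Lemma \ref{lem-main} is at most $n_{\bar d}J_{\bar d}$. Pass to a subsequence on which $n_d/n\to\theta_d$. The map $(\theta,u)\mapsto\theta\Lambda_d(u/\theta)$ is continuous on $[0,1]\times[0,\infty)$, because $\Lambda_d$ is continuous and bounded on $[0,\infty)$. Dividing by $n$ and using both values of $d$ gives (\ref{new-up}). \hfill$\blacksquare$

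\subsection{Proof of Theorem \ref{thm-gauss}}
\begin{lemma}\label{lem-gauss}
For the kernel (\ref{gauss-q}), $D_d=\Cp_d=\frac12\log(1+\sigma_d^2)$, and (\ref{gauss-L}) is a penalty.
\end{lemma}
\begin{IEEEproof}
Omit $d$ and put $a=P/(P+s)$. The expectation defining $D$ equals
\[
\frac12\log(1+\sigma^2)+\frac{(1-a)^2\E X^2+a^2s-\sigma^2}{2(1+\sigma^2)} ,
\]
and $(1-a)^2P+a^2s=\sigma^2$. This expectation is at least $I(X;Y|Z)$, with equality for $X\sim\mathcal N(0,P)$. The first claim follows.

For the penalty we use the coupling of \cite{Bai20}. Let $Y\sim\mu$ have density $f$ and distribution function $F$. Let $\varphi,\Phi$ be those of the standard normal law, and put $r=\frac12\log(2\pi e)-H(\mu)$. Then $N_1=\Phi^{-1}(F(Y))$ is standard normal. By Fubini's theorem and Jensen's inequality,
\[
\E[N_1Y]=\int\E[N_1\mathbf 1\{Y>y\}]\,dy=\int\varphi\big(\Phi^{-1}(F(y))\big)\,dy\ge\E\frac{\varphi(N_1)}{f(Y)}\ge e^{-r}.
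\]
Let $Z=x+\sqrt s\,(\xi N_1+\sqrt{1-\xi^2}N_2)$, with $N_2$ an independent standard normal and $0\le\xi<1$. The only term of $\log q$ involving both arguments is $ayz/(1+\sigma^2)$, and $a\sqrt s/(1+\sigma^2)=\tau$. With $u=\tau e^{-r}$, the left side of (\ref{penalty}) is thus at least $u\xi+\frac12\log(1-\xi^2)$. For $\xi=u/\sqrt{1+u^2}$ this equals
\[
\frac{u^2}{\sqrt{1+u^2}}-\frac12\log(1+u^2)\ge\frac12\log(1+u^2),
\]
because $\log(1+v)\le v/\sqrt{1+v}$ for $v\ge0$.
\end{IEEEproof}

\medskip\noindent\textbf{Proving (a).}
In (\ref{new-up}), some $d$ has $\theta_d\ge\frac12$, and its subtracted term is at least $\frac12\Lambda_d(J_{\bar d})$. This gives the upper bound.

For the lower bound, take $\ell_t=1$ and let all $U_t$ and $V_1$ be constant. Let $X_t\sim\mathcal N(0,P_t)$ be independent, with $P_t$ slightly below the power limit of round $t$. Put
\[
V_t=Y_{t-1}+\alpha_tX_t,\qquad t\ge2 .
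\]
Then $\mathrm{Var}(V_t|Y_{t-1})=\alpha_t^2P_t$ and $\mathrm{Var}(V_t|X_{t-1},Y_t)=1+\alpha_t^2P_t/(P_t+1)$. Condition (iii) therefore holds exactly when $\alpha_t^2>(P_t+1)/P_t^2$. As $\alpha_t^2$ decreases to this threshold, the second variance tends to $1+1/P_t$. Moreover,
\[
\sum_tR_t\ge H(V_2^T|Z^T,X_T)-\sum_{t=2}^TH(V_t|X_{t-1},Y_t).
\]
Given $(Z^T,X_T)$, the inputs $X_1,\dots,X_{T-1}$ are independent, with variances $\sigma_t^2=\mathrm{Var}(X_t|Z_t)$. They are independent of the noises $N_t=Y_t-X_t$. Since $V_{t+1}=N_t+X_t+\alpha_{t+1}X_{t+1}$, the conditional covariance of $V_2^T$ is $I+BB^\top$, where $B$ is triangular with diagonal $\sigma_1,\dots,\sigma_{T-1}$. By the Cauchy--Binet formula, $\det(I+BB^\top)$ is the sum of the squares of all minors of $B$, including the empty one. Keeping only the principal minors gives
\[
\det(I+BB^\top)\ge\prod_{t=1}^{T-1}(1+\sigma_t^2).
\]
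Theorem \ref{thm-chc} now yields
\[
C\ge\frac1{2T}\Big[\sum_{t=1}^{T-1}\log(1+\sigma_t^2)-\sum_{t=2}^T\log\Big(1+\frac1{P_t}\Big)\Big].
\]
Let the powers increase to their limits and let $T\to\infty$ through even values. Substituting equal parameters in the two bounds gives (\ref{sandwich}).

\medskip\noindent\textbf{Proving (b).}
Put $L=\log P$. We have
\[
\Cp_d=\tfrac12\log(1+s_d)-O(1/P),\qquad 2J_d=L+O(1),\qquad \tau_d\to\frac{\sqrt{s_d}}{1+s_d}.
\]
For $s_f=s_b$, the claim follows from (a).

For the other case, we first show that for any constant $\Delta_0>0$,
\begin{equation}\label{opt}
\min_{0\le\theta\le1}\Big\{\theta\Delta_0+(1-\theta)\Lambda_d\Big(\frac{\theta J_{\bar d}}{1-\theta}\Big)\Big\}\ge\Delta_0\frac{\log L-O(1)}L .
\end{equation}
This is immediate for $\theta\ge(\log L)/L$. For smaller $\theta$, $2\theta J_{\bar d}/(1-\theta)=\theta L+o(1)$ uniformly. The second term is then at least $c\,e^{-\theta L}$ for a constant $c>0$. The minimum of $\theta\Delta_0+ce^{-\theta L}$ over real $\theta$ is $\frac{\Delta_0}L\big(1+\log\frac{cL}{\Delta_0}\big)$, which proves (\ref{opt}).

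Let $s_f>s_b$. Theorem \ref{thm-up} and (\ref{opt}), with $d=f$, $\theta=\theta_b$ and $\Delta_0=\Delta$, give the lower bound on $\Cp-C$. For the matching bound, apply Corollary \ref{cor-layer} with $U_d\sim\mathcal N(0,P_d/2)$. Obtain $X_d$ from $U_d$ by adding Gaussian noise of variance $L$, and $V_d$ from $Y_d$ by adding Gaussian noise of variance $1/L$. For large $P$ the power constraints hold, and
\begin{gather*}
2I(V_d;Y_d|X_d)=\log(1+L),\qquad 2I(U_d;Y_d)=L-\log L+O(1),\\
2I(V_d;X_d|U_d,Z_d)=\log\Big(1+\frac{Ls_d/(L+s_d)}{1+1/L}\Big)=\log(1+s_d)-O(1/L).
\end{gather*}
Any rational $\ell_b/\ell_f$ between $(\log L+1)/L$ and $(\log L+2)/L$ meets both conditions of the corollary for large $P$. The resulting rate is $\frac12\log(1+s_f)-\Delta(\log L+O(1))/L$.

\medskip\noindent\textbf{Proving (c).}
Take $X_f$ and $V$ as in (\ref{old-iid}), and omit the subscript $f$. Let $\mathsf P=P_XP_{Z|X}P_{Y|X}P_{V|Y}$ and $\mathsf Q=P_XP_{Z|X}\,q\,P_{V|Y}$. Then $\mathsf P_{Y|XZV}=\mathsf P_{Y|XV}$, and $\mathsf Q_{Y|XZV}(dy)\propto q(y|Z)\beta_V(dy)$ for a measure $\beta_V$. The chain rule, Lemma \ref{lem-tilt} with $k=1$, and Jensen's inequality give
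\[
\Cp_f\ge D(\mathsf P\|\mathsf Q)\ge I(V;X|Z)+\Lambda_f\big(I(V;Y|X)\big).
\]
Next, $[I(X_b;Y_b)-I(X_b;Z_b)]_+\le\frac12\log\max\{1,s_b\}$. For $s_b\le1$ this is data processing, and for $s_b>1$ it follows from $H(Y_b)\le H(Z_b)$. With $\theta=n_b/n$, the constraint in (\ref{old-iid}) implies $I(V;Y|X)\le\theta J_b/(1-\theta)$. So (\ref{opt}) with $\Delta_0=\Delta'$ proves the claim for $L'_A$.

If $s_f=s_b$, the same argument applies to $L'_B$. If $s_f>s_b$, then $L'_B\le\max\{\Cp_b,\frac12\log\max\{1,s_f\}\}$, which stays below $\Cp$ by a positive constant.

\medskip\noindent\textbf{Proving (d).}
Let protocols with at most $T$ rounds achieve $\Cp-\delta$, where $\delta\ge0$. Let $k_t$ be the number of uses in rounds $t,\dots,T$, so that $k_1=n$ and $k_{T+1}=0$. Apply Lemma \ref{lem-main} with $d$ the direction of round $t$ and $j$ the end of round $t-1$. Then $k\ge k_t-k_{t+1}$ and $|\mathcal I_{\bar d}|\le k_{t+1}$.

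We must allow for power being concentrated in the late rounds. For $i\in\mathcal I_{\bar d}$ we have $I(X_i;Y_i,Z_i)\le\frac12\log\big(1+(1+1/s_{\bar d})\E X_i^2\big)$. Use $\log(1+u)\le\log(1+v)+u/v$ with $v=(1+1/s_{\bar d})P_{\bar d}P$. This gives
\[
\sum_{i\in\mathcal I_{\bar d}}I(X_i;Y_i,Z_i)\le J'k_{t+1}+\frac n{2P},\qquad J':=\max_d\tfrac12\log\big(1+(1+1/s_d)P_dP\big)=O(L).
\]
By Lemma \ref{lem-main}, either $k\le J'k_{t+1}+n/(2P)+\epsilon_n$, or $k\Lambda_d(1)\le\delta n+\epsilon_n$. In both cases,
\[
k_t\le(1+J')k_{t+1}+\zeta n+o(n),\qquad\zeta=\frac1{2P}+\frac{\delta}{\min_d\Lambda_d(1)} .
\]
Iterating and letting $n\to\infty$ gives $1\le\zeta\,T(1+J')^{T-1}$. Since $\Lambda_d(1)$ is bounded away from zero, $\delta=\Omega(L^{1-T})$. \hfill$\blacksquare$

\subsection{Proof of Proposition \ref{prop-bsc}}
(a) Suppose $\Cp_f>\Cp_b$. Let $q_d$ be binary symmetric with crossover probability $p_d*\eta_d$. Then $D_d=h_2(p_d*\eta_d)-h_2(p_d)=\Cp_d$. Consider the forward direction and omit its subscript. For $\mu=\mathrm{Bern}(a)$, put
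\[
v=a(1-a)\eta(1-\eta),\qquad\lambda=\min\Big\{1,\log\frac{1-p*\eta}{p*\eta}\Big\},\qquad\pi(y,z)=\mu(y)\omega_x(z)+\lambda v(-1)^{y+z}.
\]
This is a coupling. It raises $\E\log q$ by at least $2\lambda^2v$. Its divergence from $\mu\times\omega_x$ is at most the $\chi^2$-divergence, which is $\lambda^2v$. The inequality $-a\log a\le\sqrt a\,(1-a)$ gives $h_2(a)^2\le2a(1-a)$. Hence
\[
\Lambda_f(r)=\tfrac12\lambda^2\eta(1-\eta)\,[h_2(p)-r]_+^2
\]
is a penalty, with $\Lambda_f(0)>0$. Take $\Lambda_b=0$. The expression maximized in (\ref{new-up}) is continuous, and it is below $\Cp_f$ both for $\theta_b>0$ and for $\theta_b=0$.

(b) Theorem \ref{thm-up} with $q_d(\cdot|z)=P_{Y|X=z}$ and zero penalties gives $C\le\gamma\eta$. For the lower bound, fix $a\in(0,\frac12)$ with $h_2(p)<\log2-h_2(a*p)$. Apply Corollary \ref{cor-layer} with $\ell_f=\ell_b=1$, $U$ uniform, $X=U\oplus\mathrm{Bern}(a)$ and $V=Y$. It gives
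\[
C\ge I(X;Y|U,Z)=\E D(P_{Y|X}\|P_{Y|UZ}).
\]
As $\eta\to0$, $P_{Y|U=u,Z=z}\to P_{Y|X=z}$ for all $u,z$. The event $Z\ne X$ alone therefore contributes $\eta(\gamma-o(1))$.

It remains to bound $\Ci$. For $\eta<p$, the positive part in (\ref{old-iid}) vanishes. Let $\phi_y=P_{V|Y=y}$ and $\chi=\sum_v(\phi_0(v)-\phi_1(v))^2/(\phi_0(v)+\phi_1(v))$. Note that $p(\phi_0+\phi_1)\le P_{V|X=x}\le\phi_0+\phi_1$. Data processing and the $\chi^2$ bound give
\[
I(V;X|Z)\le\eta\max_xD(P_{V|X=x}\|P_{V|X=1-x})\le\eta\min\{\gamma,\chi/p\}.
\]
Pinsker's inequality, applied to the posterior of $Y$ given $(X,V)$, gives $I(V;Y|X)\ge2p^2(1-p)^2\chi\ge p^2\chi/2$. With $\theta=n_f/n$, the constraint in (\ref{old-iid}) implies $\theta I(V;Y|X)\le1-\theta$. Thus
\[
\Ci\le\eta\max_{\theta}\min\Big\{\theta\gamma,\frac{2(1-\theta)}{p^3}\Big\}=\frac{\gamma\eta}{1+\gamma p^3/2},
\]
which completes the proof. \hfill$\blacksquare$

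\section{Conclusion}\label{sec-concl}
We studied SKE over a pair of broadcast channels without the i.i.d.\ restriction. The CHC protocol uses each transmission for both reconciliation and probing. For independent components, the new upper bound quantifies a loss that no protocol avoids. For Gaussian channels at high SNR, the two results give the order of the loss from having no public channel, and its leading constant when Eve's relative noise levels differ. We have not obtained a single-letter formula for the capacity of a general sd-2DMBC. That problem, and the constant in the $\Theta(1/P)$ term, remain open.

\begin{thebibliography}{99}
\bibitem{Wy75} A. D. Wyner, ``The wire-tap channel,'' \emph{Bell Syst. Tech. J.}, vol. 54, 1975.
\bibitem{Cs78} I. Csisz\'ar and J. K\"orner, ``Broadcast channels with confidential messages,'' \emph{IEEE Trans. Inf. Theory}, vol. 24, 1978.
\bibitem{Ma93} U. Maurer, ``Secret key agreement by public discussion from common information,'' \emph{IEEE Trans. Inf. Theory}, vol. 39, 1993.
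\bibitem{Ah93} R. Ahlswede and I. Csisz\'ar, ``Common randomness in information theory and cryptography. Part I: Secret sharing,'' \emph{IEEE Trans. Inf. Theory}, vol. 39, 1993.
\bibitem{AS10a} H. Ahmadi and R. Safavi-Naini, ``Secret key establishment over a pair of independent broadcast channels,'' arXiv:1001.3908.
\bibitem{AS10b} H. Ahmadi and R. Safavi-Naini, ``New results on secret key establishment over a pair of broadcast channels,'' arXiv:1004.4334.
\bibitem{AS11} H. Ahmadi and R. Safavi-Naini, ``Secret keys from channel noise,'' in \emph{Proc. EUROCRYPT}, 2011.
\bibitem{Kh12} A. Khisti, S. Diggavi, and G. Wornell, ``Secret-key generation using correlated sources and channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 58, 2012.
\bibitem{Pr12} V. Prabhakaran, K. Eswaran, and K. Ramchandran, ``Secrecy via sources and channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 58, 2012.
\bibitem{Ba16} G. Bassi, P. Piantanida, and S. Shamai, ``Secret key generation over noisy channels with correlated sources,'' arXiv:1609.08330.
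\bibitem{Bu20} A. Bunin, Z. Goldfeld, H. Permuter, S. Shamai, P. Cuff, and P. Piantanida, ``Key and message semantic-security over state-dependent channels,'' \emph{IEEE Trans. Inf. Forensics Security}, vol. 15, 2020.
\bibitem{GK} A. Gohari and G. Kramer, ``Dependence balance and capacity bounds for multiterminal communication and wiretap channels,'' arXiv:2009.14814.
\bibitem{WO10} S. Watanabe and Y. Oohama, ``Secret key agreement from correlated Gaussian sources by rate limited public communication,'' arXiv:1001.3705.
\bibitem{Mi15} P. Minero, S. H. Lim, and Y.-H. Kim, ``A unified approach to hybrid coding,'' \emph{IEEE Trans. Inf. Theory}, vol. 61, 2015.
\bibitem{Wi10} M. P. Wilson, K. Narayanan, and G. Caire, ``Joint source channel coding with side information using hybrid digital analog codes,'' \emph{IEEE Trans. Inf. Theory}, vol. 56, 2010.
\bibitem{Ko09} Y. Kochman and R. Zamir, ``Joint Wyner--Ziv/dirty-paper coding by modulo-lattice modulation,'' \emph{IEEE Trans. Inf. Theory}, vol. 55, 2009.
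\bibitem{BS15} A. Ben-Yishai and O. Shayevitz, ``Interactive schemes for the AWGN channel with noisy feedback,'' arXiv:1509.03085.
\bibitem{So15} E. C. Song, P. Cuff, and H. V. Poor, ``Joint source-channel secrecy using hybrid coding,'' arXiv:1504.05538.
\bibitem{Li16} J. Liu, P. Cuff, and S. Verd\'u, ``Secret key generation with limited interaction,'' arXiv:1601.00899.
\bibitem{Ha14} M. Hayashi, H. Tyagi, and S. Watanabe, ``Strong converse for a degraded wiretap channel via active hypothesis testing,'' arXiv:1410.0443.
\bibitem{Bai20} Y. Bai, X. Wu, and A. \"Ozg\"ur, ``Information constrained optimal transport: From Talagrand, to Marton, to Cover,'' arXiv:2008.10249.
\bibitem{PB10} A. J. Pierrot and M. R. Bloch, ``Strongly secure communications over the two-way wiretap channel,'' arXiv:1010.0177.
\bibitem{RW05} R. Renner and S. Wolf, ``Simple and tight bounds for information reconciliation and privacy amplification,'' in \emph{Proc. ASIACRYPT}, 2005.
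\end{thebibliography}

\end{document}
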